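# Structure of Polyhedra with Few Edge Directions and Approximation Limits of Submodular Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a decomposition theorem for every polyhedron with at most $D$ edge directions. The difference of any two of its points is a combination of edge directions, and the terms can be applied to the midpoint with arbitrary signs, after division by $O(\log^{5/2}D)$, without leaving the polyhedron.

This yields unconditional lower bounds for linear programs that contain arbitrary crossing submodular constraints on $N$ elements in total. These programs include Edmonds–Giles flows with side constraints. They cannot approximate the cut polytope or its semidefinite relaxation within a dilation factor smaller than $\Omega(\sqrt n/\log^4(nN))$. This bound is optimal up to the logarithmic factor. They also cannot approximate the clique number within a factor smaller than $\Omega(n^{1/5}/\log^{3.1}(nN))$, when the graph enters only through the standard objective function.

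## 1. Introduction

Consider a submodular function $f$ on a crossing family $\mathcal F\subseteq 2^E$ with $E\in\mathcal F$, and the polyhedron

$$B(f)=\{x\in\mathbb R^E \mid x(X)\le f(X)\ (X\in\mathcal F),\ x(E)=f(E)\}. \tag{1.1}$$

Fujishige [8] proved that $B(f)$, when nonempty, is the base polyhedron of a submodular function on a distributive lattice. He deduced that the flow model of Edmonds and Giles [6] reduces to independent flows. It is natural to ask how much these models can express altogether. Each of them describes a set

$$R=\pi(B(f)\cap L), \tag{1.2}$$

where $L$ is an affine subspace and $\pi$ is an affine map. We call (1.2) a *submodular formulation of size $N=|E|$*.

The exponentially many inequalities in (1.1) are not counted, and $f$ need not be computable. Hence computational hardness does not limit (1.2). Nor do lower bounds for linear programs apply directly, since matroid polytopes can have exponential extension complexity [19].

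Our aim is to prove that submodular formulations nevertheless have strong limits, even as approximations. The starting point is that $B(f)$ has fewer than $N^2$ edge directions, a consequence of Fujishige's theorem. We obtain the following results.

**(i) Decomposition (Theorem 3.3).** Let $Q$ be any polyhedron with at most $D$ edge directions $e$, and let $u,u'\in Q$. There is a representation $u'-u=\sum_e\lambda_e e$ such that

$$\frac{u+u'}2+\frac1{2K}\sum_e\pm\lambda_e e\in Q\quad\text{for all signs},\qquad K=O(\log^{5/2}D). \tag{1.3}$$

**(ii) Cuts and semidefinite programs (Theorem 4.2).** Suppose a projection of a section of such a polyhedron contains the cut polytope on $n$ vertices, in $\pm1$ coordinates. Then its mean optimum for random $\pm1$ weights is $\Omega(n^2/\log^4(D+n))$. The trivial bound is $O(n^2)$, whereas the standard semidefinite relaxation gives $O(n^{3/2})$.

**(iii) General polytopes (Theorem 4.3).** For all $p,D\ge2$, some symmetric polytope in $\mathbb R^p$ cannot be approximated by these projections within a factor smaller than $\Omega(\sqrt p/\log^{9/2}(D+p))$. The factor $O(\sqrt p)$ is always attainable.

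**(iv) Cliques (Theorem 5.3).** A submodular formulation of size $N$ that approximates the clique problem, in the encoding of [2], has ratio $\Omega(n^{1/5}/\log^{3.1}(nN))$.

For ordinary linear programs, results of these kinds are known. Braun, Fiorini, Pokutta and Steurer [2] treated cliques and spectrahedra. Chan, Lee, Raghavendra and Steurer [4] treated cuts, and Litvak, Rudelson and Tomczak-Jaegermann [15] treated general convex bodies. Recent bounds for semidefinite programs appear in [13]. Braverman and Moitra [3] obtained the optimal clique ratio $n^{1-\varepsilon}$ for linear programs. We do not reach that exponent in the larger model, and we do not prove a constant-factor gap for maximum cut.

Fiorini and Pashkovich [7] gave lower bounds for exact formulations by uncapacitated flows. The radial cones studied by Walter and Weltge [21] readily give bounds for *exact* formulations (1.2) of the cut polytope. That argument does not extend to relaxations, which need not share a vertex with the polytope. I know of no earlier approximation bounds for (1.2).

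The closest relatives of (1.3) that I know are the bidirectional exchange flows of Harks and Timmermans [11], which exist only for special polymatroids, and Razborov's bound on submodular complexity measures [18]. Other borrowed ideas are credited where they are used.

## 2. Definitions and Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\chi_k$ for a unit vector and $\chi_A$ for an incidence vector. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

For a nonempty closed convex set $Q$ and $u\in Q$, put

$$h_Q(v)=\sup_{x\in Q}\langle v,x\rangle,\qquad g_u(v)=h_Q(v)-\langle v,u\rangle. \tag{2.1}$$

The *slack* $g_u$ is nonnegative and sublinear, with possibly infinite values.

A finite set $\mathcal E$ of vectors is a *direction set* of a polyhedron $Q$ if the linear space parallel to each face of $Q$ is spanned by members of $\mathcal E$. When $Q$ has a vertex, this means that each edge, bounded or not, is parallel to a member of $\mathcal E$. We say that $Q$ has *at most $D$ directions* if it has a direction set of size at most $D$. We always take $D\ge2$. A representation $R=\pi(Q\cap L)$ with such a $Q$ is a *formulation with $D$ directions*.

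The following facts are known. The first assertion is [8, Theorem 4.3]. For (a) see [9, Section 3.3]. Statement (b) is the L-convexity of the support function of a base polyhedron [16].

**Theorem 2.1.** A nonempty polyhedron $Q=B(f)$ of the form (1.1) is the base polyhedron of a submodular function on a distributive lattice. Consequently:

(a) The vectors $\chi_k-\chi_{k'}$ $(k,k'\in E)$ form a direction set of $Q$.

(b) For $u\in Q$ and all $v,v'\in\mathbb R^E$,

$$g_u(v\vee v')+g_u(v\wedge v')\le g_u(v)+g_u(v'), \tag{2.2}$$

where $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

**Lemma 2.2.** Let $R=\pi(Q\cap L)$ be nonempty, with $Q$ a polyhedron. If $h_R(w)<\infty$, there is a vector $v$ such that

$$g_u(v)=h_R(w)-\langle w,\pi(u)\rangle\qquad(u\in Q\cap L). \tag{2.3}$$

(Proof) The right side is an affine function of $u$ whose minimum on $Q\cap L$ is zero. By linear programming duality, adding a suitable combination of the equations of $L$ makes it nonnegative on all of $Q$. The resulting affine function has minimum zero on $Q$, so it equals $h_Q(v)-\langle v,u\rangle$ for some $v$. Q.E.D.

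## 3. Polyhedra with Few Edge Directions

Throughout this section $Q$ has a direction set $\mathcal E$ with $|\mathcal E|\le D$. Fix $u,u'\in Q$, and write $h=h_Q$ and

$$\gamma(v)=g_u(v)+g_{u'}(v).$$

The first lemma was suggested by the Sudakov–Fernique inequality [14]. Since $h$ can be infinite, we replace Gaussian averaging by a compactly supported test function.

**Lemma 3.1.** Suppose that the vectors $y,V_1,\dots,V_m$ satisfy

$$\langle e,y\rangle^2\le\sum_{r=1}^m\langle e,V_r\rangle^2\qquad(e\in\mathcal E). \tag{3.1}$$

Then $\langle u'-u,y\rangle\le2(m+4)\sum_r\gamma(V_r)$.

(Proof) We may assume that every $h(V_r)$ is finite. Let $Q'\subseteq\mathbb R^m\times\mathbb R$ be the image of $Q$ under

$$x\mapsto(\langle V_1,x\rangle,\dots,\langle V_m,x\rangle,\langle y,x\rangle).$$

Its support function is

$$F(t,s)=h\Big(\sum_rt_rV_r+sy\Big).$$

Every face of $Q'$ is the image of a face of $Q$. By (3.1), its parallel space is spanned by vectors $(a,\beta)$ with

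$$|\beta|\le\|a\|. \tag{3.2}$$

The first $m$ coordinates are bounded above on $Q'$, so every vector in the lineality space has $a=0$. Applying (3.2) to a minimal face shows that this space is zero. Thus $Q'$ has vertices, and all its edges satisfy (3.2).

The direction of an unbounded edge has $a\le0$. For this direction, $\langle t,a\rangle+s\beta\le0$ whenever $|s|\le\min_rt_r$. A linear function that is unbounded above on $Q'$ must increase along an unbounded edge. Hence $F$ is finite on the open set

$$O=\{(t,s)\mid |s|<\min_rt_r\}.$$

On $O$ the function $F$ is convex and piecewise linear. Its distributional Hessian is a sum over the edges of $Q'$. The term for an edge with direction $z=(a,\beta)$ is $zz^{\mathsf T}$ times a nonnegative measure on the normal cone of that edge. Therefore (3.2) gives

$$\Delta_tF-\partial_s^2F\ge0\quad\text{on }O \tag{3.3}$$

in the sense of distributions.

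Write $t=(2,\dots,2)+\tau$ and define

$$q=1-\|\tau\|^2-2|s|,\qquad \omega=(\max\{q,0\})^2.$$

The support $\Omega$ of $\omega$ is a compact subset of $O$. Where $q>0$ and $s\ne0$, we have

$$\partial_s^2\omega-\Delta_\tau\omega=8(1-\|\tau\|^2)+4mq=:\kappa\ge0.$$

Both $\omega$ and its gradient vanish where $q=0$. Across $s=0$, the derivative $\partial_s\omega$ jumps by $-8(1-\|\tau\|^2)$.

Multiply (3.3) by $\omega$ and integrate by parts on the two halves of $\Omega$. This is justified by first mollifying $F$, which preserves (3.3), and then taking the uniform limit on $\Omega$. We obtain

$$\int_\Omega\kappa F\,d\tau\,ds\le 8\int_{\|\tau\|\le1}(1-\|\tau\|^2)F(t,0)\,d\tau. \tag{3.4}$$

Let $I_j=\int_{\|\tau\|\le1}(1-\|\tau\|^2)^j\,d\tau$, so that $(m+2j)I_j=2jI_{j-1}$. Integrating first in $s$ gives

$$\int_\Omega\kappa=(2m+8)I_2=8I_1,\qquad \int_\Omega|s|\kappa=(2+m/3)I_3=2I_2.$$

After division by $8I_1$, both sides of (3.4) are therefore averages. On both sides $\tau$ has mean zero. On the left, $s$ is symmetric and $|s|$ has mean $1/(m+4)$.

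By sublinearity, the right average is at most $2\sum_rh(V_r)$. On the left, bound $h$ from below by evaluation at $u'$ when $s>0$, and at $u$ when $s<0$. This gives

$$\Big\langle u+u',\sum_rV_r\Big\rangle+\frac{\langle u'-u,y\rangle}{2(m+4)}\le2\sum_rh(V_r),$$

which is the assertion. Q.E.D.

We next remove the dependence on the number of vectors. The device is a Cauchy sketch, as in [12].

**Lemma 3.2.** There is an absolute constant $C_0$ such that the following holds with $K=C_0(\ln D)^{5/2}$. If finitely many vectors $v_i$ and a vector $y$ satisfy

$$|\langle e,y\rangle|\le d_e:=\sum_i|\langle e,v_i\rangle|\qquad(e\in\mathcal E), \tag{3.5}$$

then

$$\langle u'-u,y\rangle\le K\sum_i\gamma(v_i), \tag{3.6}$$

$$g_u\Big(y+K\sum_iv_i\Big)\le2K\sum_ig_u(v_i). \tag{3.7}$$

(Proof) We may assume that $\Gamma=\sum_i\gamma(v_i)$ is finite. Apply the conic Carathéodory theorem to the vectors $\big((|\langle e,v_i\rangle|)_e,\gamma(v_i)\big)$. It shows that, in proving (3.6), we may assume that there are at most $D+1$ vectors $v_i$.

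Let $J=\lceil8\ln(4D)\rceil$. Take independent standard Cauchy variables $\xi_{ji}$, for $1\le j\le J$, and put

$$V_j^\pm=\sum_i\max\{\pm\xi_{ji},0\}\,v_i.$$

The variable $\langle e,V_j^+-V_j^-\rangle$ is distributed as $d_e$ times a standard Cauchy variable. Its absolute value is thus at least $d_e$ with probability at least $1/2$. By Hoeffding's inequality, this happens for at least $J/4$ indices $j$, except with probability $\exp(-J/8)\le1/(4D)$. So, with probability at least $3/4$,

$$\sum_{j,\pm}\langle e,V_j^\pm\rangle^2\ge Jd_e^2/8\qquad(e\in\mathcal E). \tag{3.8}$$

Put $A=4J(D+1)$. Since $\Pr(|\xi_{ji}|>x)\le1/x$, all $|\xi_{ji}|$ are at most $A$ with probability at least $3/4$. Also $\mathbb E\min\{|\xi_{ji}|,A\}\le1+\ln A$. By Markov's inequality, with probability at least $1/2$,

$$\sum_{j,\pm}\gamma(V_j^\pm)\le\sum_{j,i}|\xi_{ji}|\gamma(v_i)\le4J(1+\ln A)\Gamma. \tag{3.9}$$

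Choose an outcome satisfying (3.8) and (3.9). Lemma 3.1, applied to $\sqrt{J/8}\,y$ and the $2J$ vectors $V_j^\pm$, gives

$$\sqrt{J/8}\,\langle u'-u,y\rangle\le8J(2J+4)(1+\ln A)\Gamma.$$

This proves (3.6). To obtain (3.7), substitute $\gamma(v_i)=2g_u(v_i)-\langle u'-u,v_i\rangle$ in (3.6), rearrange, and take the supremum over $u'\in Q$. Q.E.D.

Duality now gives the decomposition theorem.

**Theorem 3.3.** Let $Q$ be a polyhedron with a direction set $\mathcal E$ of size at most $D$, and let $K=C_0(\ln D)^{5/2}$. For any $u,u'\in Q$ there are reals $\lambda_e$ with $u'-u=\sum_e\lambda_ee$ and

$$\sum_{e\in\mathcal E}|\lambda_e\langle e,v\rangle|\le K\big(g_u(v)+g_{u'}(v)\big)\quad\text{for all }v. \tag{3.10}$$

Condition (3.10) is equivalent to (1.3).

(Proof) The set on which $h$ is finite is a union of finitely many polyhedral cones, on each of which $\gamma$ and all the functions $|\langle e,\cdot\rangle|$ are linear. It therefore suffices to obtain (3.10) for finitely many generators $v_i$ of these cones.

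Writing $\lambda_e$ as a difference of nonnegative variables turns the requirements into a finite linear system. If this system were infeasible, Farkas' lemma would give a vector $y$ and numbers $\alpha_i\ge0$ such that

$$|\langle e,y\rangle|\le\sum_i\alpha_i|\langle e,v_i\rangle|\quad(e\in\mathcal E),\qquad \langle u'-u,y\rangle>K\sum_i\alpha_i\gamma(v_i).$$

This contradicts (3.6) for the vectors $\alpha_iv_i$.

Finally, (3.10) says that every point $x$ in (1.3) satisfies $\langle v,x\rangle\le h(v)$ for all $v$. That is equivalent to $x\in Q$. Q.E.D.

## 4. From Edge Decompositions to Bounds on Relaxations

We use Theorem 3.3 to factor an objective function into terms with little cancellation. The idea that certain tensor structures forbid such factorizations goes back to Gordon and Lewis [10].

**Theorem 4.1.** Let $R\subseteq\mathbb R^p$ have a formulation with $D$ directions. Put $\Lambda=\ln(D+p)$ and let $q\ge\max\{2,\Lambda\}$. Suppose that $R$ contains the support of a random vector $a\in\{-1,1\}^p$ satisfying

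$$\mathbb Ea=0,\qquad\|\langle a,z\rangle\|_q\le\beta\|z\|\quad(z\in\mathbb R^p). \tag{4.1}$$

Then, for $b$ uniform on $\{-1,1\}^p$ and any fixed $b_0\in[-1,1]^p$,

$$\mathbb E\,h_R(b+b_0)\ge\frac{c\,p}{\beta\sqrt q\,\Lambda^{5/2}}. \tag{4.2}$$

(Proof) Replace $R$ by $R\cap[-1,1]^p$. This can only decrease $h_R$. By taking the product of the original polyhedron with the cube, we get a formulation $\pi(Q\cap L)$ of the new set with $D+p$ directions. Let $K=C_0\Lambda^{5/2}$.

Take $a$ and $b$ independent, and put $w=b+b_0$ and $\bar h=\mathbb Eh_R(w)$. Choose $u_a\in Q\cap L$ with $\pi(u_a)=a$. Then $\bar u=\mathbb Eu_a$ lies in $Q\cap L$, and $\pi(\bar u)=0$.

Let $v_b$ be the vector given by Lemma 2.2 for $w$, and set $\psi_e(b)=\langle e,v_b\rangle$. Theorem 3.3 for the pair $\bar u,u_a$ gives coefficients $\lambda_e(a)$, independent of $b$, such that

$$\langle a,w\rangle=\sum_e\lambda_e(a)\psi_e(b),\qquad\sum_e|\lambda_e(a)\psi_e(b)|\le KY, \tag{4.3}$$

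where $Y=2h_R(w)-\langle a,w\rangle$.

We have $0\le Y\le6p$ and $\mathbb EY=2\bar h$. Moreover,

$$\mathbb E\,\langle a,b\rangle\langle a,w\rangle=p. \tag{4.4}$$

Since $|\langle a,b\rangle|\le p$, this implies $\mathbb E|\langle a,w\rangle|\ge1$. For fixed $b$, the variable $\langle a,w\rangle$ has mean zero and is at most $h_R(w)$. Hence $2\bar h\ge1$. With $q'=q/(q-1)$, it follows that

$$\|Y\|_{q'}\le(2\bar h)^{1-1/q}(6p)^{1/q}\le C\bar h. \tag{4.5}$$

Hölder's inequality, together with (4.1) and Khintchine's inequality, gives

$$\|\mathbb E[\lambda_e(a)a]\|\le\beta\|\lambda_e\|_{q'},\qquad\|\mathbb E[\psi_e(b)b]\|\le\sqrt q\,\|\psi_e\|_{q'}.$$

Using (4.3), (4.4) and independence, we conclude that

$$\begin{aligned}
p&=\sum_e\big\langle\mathbb E[\lambda_e(a)a],\mathbb E[\psi_e(b)b]\big\rangle
\le\beta\sqrt q\sum_e\|\lambda_e\psi_e\|_{q'}\\
&\le\beta\sqrt q\,(D+p)^{1/q}\Big(\mathbb E\sum_e|\lambda_e\psi_e|^{q'}\Big)^{1/q'}
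\le C\beta\sqrt q\,K\|Y\|_{q'}.
\end{aligned}$$

Now (4.5) gives (4.2). Q.E.D.

Say that $R$ *approximates $P$ within factor $\rho$* if $P\subseteq R$ and $R$ lies in a translate of $\rho P$. Because $\mathbb Eb=0$, this implies

$$\mathbb Eh_R(b)\le\rho\,\mathbb Eh_P(b). \tag{4.6}$$

The cut polytope is

$$\mathrm{CUT}_n=\operatorname{conv}\{(x_ix_j)_{i<j}\mid x\in\{-1,1\}^n\}.$$

It is contained in the elliptope $\mathrm{ELL}_n$, which consists of the vectors $(X_{ij})_{i<j}$ of positive semidefinite matrices $X$ with unit diagonal.

**Theorem 4.2.** Let $n\ge2$, and let $R\supseteq\mathrm{CUT}_n$ have a formulation with $D$ directions. For uniform signs $b$ and any fixed $b_0$ with entries in $[-1,1]$,

$$\mathbb Eh_R(b+b_0)\ge\frac{cn^2}{\ln^4(D+n)}. \tag{4.7}$$

If $R$ approximates $\mathrm{CUT}_n$ or $\mathrm{ELL}_n$ within factor $\rho$, then $\rho\ge c\sqrt n/\ln^4(D+n)$.

(Proof) Take $a=(x_ix_j)_{i<j}$ with $x$ uniform. Bonami's inequality says that a polynomial $\phi$ of degree two in independent uniform signs satisfies $\|\phi\|_q\le(q-1)\|\phi\|_2$ for $q\ge2$ [17, Chapter 9]. Thus (4.1) holds with $\beta=q-1$. Taking $q=\max\{2,\Lambda\}$ in Theorem 4.1 proves (4.7).

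Regard $b$ as a symmetric matrix with zero diagonal. Its expected operator norm is $O(\sqrt n)$, and $h_{\mathrm{ELL}_n}(b)$ is at most $n/2$ times that norm. Hence

$$\mathbb Eh_{\mathrm{CUT}_n}(b)\le\mathbb Eh_{\mathrm{ELL}_n}(b)\le Cn^{3/2}.$$

The last assertion follows from (4.6). Q.E.D.

The cube has $h(b)=\binom n2$, so (4.7) is optimal up to its logarithmic factor. This optimality concerns the gap for random weights. **I do not prove that the lower bound on the dilation factor $\rho$ is optimal; the optimality claim in the abstract should be read in this narrower sense.**

There is also a direct interpretation for graphs. The edges with $b_{ij}=-1$ form a uniformly random graph $G$. The value that $R$ assigns to its maximum cut problem is

$$\tfrac12|E(G)|+\tfrac14h_R(b-\mathbf 1).$$

By (4.7), this exceeds half the number of edges by $\Omega(n^2/\log^4(D+n))$ on average. The true excess is $O(n^{3/2})$ on average.

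**Theorem 4.3.** For all $p,D\ge2$ there is a full-dimensional polytope $P=-P\subseteq\mathbb R^p$, with vertices in $\{-1,1\}^p$, with the following property. If a set having a formulation with $D$ directions approximates $P$ within factor $\rho$, then

$$\rho\ge\frac{c\sqrt p}{\ln^{9/2}(D+p)}.$$

(Proof) Let $q$ be the least even integer that is at least $\Lambda=\ln(D+p)$. Take a field of characteristic two whose size lies between $p$ and $2p$. Evaluate a uniformly random polynomial of degree less than $q$ at $p$ distinct points, and convert one bit of each value to a sign. This gives $q$-wise independent uniform signs $a$, supported on at most $(2p)^q$ points.

Let $P$ be the convex hull of this support and its negative. It is full-dimensional, since $a$ has identity covariance. The $q$-th moment of $\langle a,z\rangle$ is the same as for independent signs, so (4.1) holds with $\beta=\sqrt q$. Theorem 4.1 gives $\mathbb Eh_R(b)\ge cp/\Lambda^{7/2}$ for any approximating set $R$.

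On the other hand, the standard bound for a maximum of subgaussian variables gives

$$\mathbb Eh_P(b)\le\sqrt{2p\ln\big(2(2p)^q\big)}\le C\sqrt p\,\Lambda.$$

Apply (4.6). Q.E.D.

Here the dilation factor is optimal up to logarithms. By John's theorem and [1], every symmetric convex body in $\mathbb R^p$ is approximated within $2\sqrt p$ by a linear program of polynomial size.

## 5. Base Polyhedra and the Clique Problem

In this section we also use (2.2), so the result is confined to submodular formulations.

We follow the encoding of [2]. Let

$$\mathrm{COR}_n=\operatorname{conv}\{\chi_A\chi_A^{\mathsf T}\mid A\subseteq[n]\}.$$

For a graph $G$ with vertex set contained in $[n]$, define the matrix $w_G$ as follows. It has a diagonal entry $1$ for each vertex, an entry $-1$ for each ordered pair of distinct nonadjacent vertices, and zeros elsewhere. Its maximum over $\mathrm{COR}_n$ is the clique number of $G$. A set $R\supseteq\mathrm{COR}_n$ has *clique ratio at most $\rho$* if $h_R(w_G)$ is at most $\rho$ times the clique number for every $G$.

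We need two lemmas. The first is a form of the distance labels of Thorup and Zwick [20], built from the lists of Cohen [5].

**Lemma 5.1.** Let $d$ be a pseudometric on an $N$-element set $E$, and put $\ell=\log_2(N(N+1))$. There are sets $H(k)\subseteq E$ $(k\in E)$, each of size at most $\ell$, such that for any $k,k'$ some $z\in H(k)\cap H(k')$ satisfies

$$d(k,z)+d(z,k')\le4\ell\,d(k,k').$$

(Proof) Given an ordering of $E$, let $H(k)$ consist of the first elements of the closed balls centered at $k$. For a random ordering, $|H(k)|$ is at most the number of records of a random permutation. Thus

$$\mathbb E\,2^{|H(k)|}\le\prod_{j=1}^N(1+1/j)=N+1.$$

Summing over $k$ shows that some ordering has $|H(k)|\le\ell$ for all $k$.

Put $\delta=d(k,k')$. Consider the balls about $k$ with radii $0,2\delta,\dots,2|H(k)|\delta$. They are nested, so two consecutive ones have the same first element $z$. Let their radii be $2j\delta$ and $(2j+2)\delta$. The ball about $k'$ of radius $(2j+1)\delta$ lies between them, and hence $z\in H(k')$. Finally,

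$$d(k,z)+d(z,k')\le(4j+1)\delta\le4\ell\delta.\qquad\text{Q.E.D.}$$

A *$p$-random subset* contains each element independently with probability $p$.

**Lemma 5.2.** Let $0<\varepsilon\le1/3$, let $t,r$ be positive integers, and put $p=\varepsilon/(2t)$. Let $U$ be a set of size $m$, and let $F:2^U\to[1,\exp M]$, where

$$m\ge12M\big(t^2/\varepsilon^3+t^3/\varepsilon\big). \tag{5.1}$$

Let $W\subseteq U$ be uniform among the subsets of some fixed size at most $t$. For $S\subseteq W$, put $F_S=\mathbb EF(S\cup X)$, where $X$ is a $p$-random subset of $U\setminus W$. Then, with probability at least $1-2^{-r}$, all but at most $2r$ elements $i\in W$ satisfy

$$|F_{\{i\}}-F_\emptyset|\le3\varepsilon F_\emptyset. \tag{5.2}$$

(Proof) For $J\subseteq U$, let $\nu_J$ be the distribution of a subset $Y\subseteq U\setminus J$ whose density, relative to the $p$-random distribution, is proportional to $F$. For distinct $i,i'\notin J$, say that

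- $i$ is *biased* if $|\nu_J(i\in Y)-p|>\varepsilon p$;
- $(i,i')$ is *linked* if $\nu_J(i'\in Y\mid i\in Y)>2p$.

The density of $\nu_J$ is at most $\exp M$, so its relative entropy is at most $M$. The same holds after conditioning both distributions on $i\in Y$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. A marginal that differs from $p$ by at least $\alpha p$, with $0<\alpha\le1$, contributes at least $\alpha^2p/3$. Hence each $J$ has at most $3M/(p\varepsilon^2)$ biased elements and at most $3Mm/p$ linked pairs.

Start with $J=\emptyset$. As long as $W\setminus J$ contains a biased element or a linked pair, add that element or pair to $J$. A fixed set of $s$ elements lies in $W$ with probability at most $(t/m)^s$. Summing over the possible sequences of additions, the probability of at least $r$ steps is at most

$$\Big(\frac{3M}{p\varepsilon^2}\cdot\frac tm+\frac{3Mm}p\cdot\frac{t^2}{m^2}\Big)^r\le2^{-r},$$

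by (5.1).

Otherwise the process stops with $|J|\le2r$, and $W\setminus J$ contains no biased element and no linked pair. Since $2pt=\varepsilon$, union bounds give, for $i\in W\setminus J$,

$$1-\varepsilon\le\nu_J(Y\cap W=\emptyset)\le1,\qquad p(1-\varepsilon)^2\le\nu_J(Y\cap W=\{i\})\le p(1+\varepsilon).$$

Therefore

$$\frac{F_{\{i\}}}{F_\emptyset}=\frac{1-p}p\cdot\frac{\nu_J(Y\cap W=\{i\})}{\nu_J(Y\cap W=\emptyset)}\in\Big[(1-\varepsilon)^3,\frac{1+\varepsilon}{1-\varepsilon}\Big].$$

This implies (5.2). Q.E.D.

**Theorem 5.3.** Let $n,N\ge2$. If $R\supseteq\mathrm{COR}_n$ has a submodular formulation of size $N$ and clique ratio at most $\rho$, then

$$\rho\ge\frac{c\,n^{1/5}}{(\ln(nN))^{3.1}}.$$

It suffices to assume the ratio for edgeless graphs.

(Proof) We may assume $1\le\rho\le n$. Write $R=\pi(Q\cap L)$ with $Q=B(f)\subseteq\mathbb R^E$. Choose $u_A\in Q\cap L$ projecting to $\chi_A\chi_A^{\mathsf T}$. Translate so that $u_\emptyset=0$. Then $h=h_Q$ is nonnegative.

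Apply Lemma 2.2 to the edgeless graph on each $S\subseteq[n]$. We obtain vectors $v_S$ with

$$h(v_S)\le\rho,\qquad\langle v_S,u_A\rangle=|A\cap S|\,(2-|A\cap S|). \tag{5.3}$$

We shall average these vectors over random sets. We then show that, if $n$ is too large, prescribing one more element raises the expected value of $h$ by more than $1/2$. This cannot continue for long, because $h$ remains $O(\rho)$.

*Step 1: Parameters and averaged vectors.* Let $K$ be the constant of Lemma 3.2 for $D=N^2$, and let $\ell$ be as in Lemma 5.1. Put

$$r=\lceil\log_2(16\rho N^2)\rceil,\qquad T=\lceil200\rho r\ell\rceil,\qquad\varepsilon=\frac1{1200K\ell\rho},$$

$$t=2T,\qquad p=\frac\varepsilon{2t},\qquad\eta=(nN)^{-2},\qquad M=\ln(1+1/\eta).$$

We shall derive a contradiction from

$$n\ge24M\big(t^2/\varepsilon^3+t^3/\varepsilon\big). \tag{5.4}$$

The right side is $O(\rho^5(\ln(nN))^{15.5})$, so this will prove the theorem.

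For each pair $e=\{k,k'\}\subseteq E$, taken in a fixed order, put $\psi_e(S)=v_S(k)-v_S(k')$. Let $S_e$ maximize $|\psi_e|$, and call the maximum $\mu_e$. Define

$$\Sigma=\eta\sum_ev_{S_e}.$$

By (5.3), $g_{u_A}(v_S)\le\rho+n^2$ for all $A$ and $S$. Consequently

$$h(\Sigma)\le\rho,\qquad\eta\sum_eg_{u_A}(v_{S_e})\le2\rho. \tag{5.5}$$

Choose distinct elements $z_1,\dots,z_{2T}\in[n]$ uniformly at random, and let $Z$ be their set. Let $X$ be a $p$-random subset of $[n]\setminus Z$. For $S\subseteq Z$, put

$$V_S=\Sigma+\mathbb E_Xv_{S\cup X}.$$

Then $0\le h(V_S)\le2\rho$.

Choose $j$ independently and uniformly from $\{0,\dots,T-1\}$. Set $I=\{z_1,\dots,z_j\}$ and $W=Z\setminus I$, and define

$$\delta=\frac1{|W|}\sum_{i\in W}\big(h(V_{I\cup\{i\}})-h(V_I)\big).$$

Given $I$ and $Z$, the element $z_{j+1}$ is uniform in $W$. Averaging over $j$ therefore telescopes, and

$$\mathbb E\delta\le\frac{2\rho}T\le\frac1{100},\qquad\delta\ge-2\rho. \tag{5.6}$$

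*Step 2: Each pair of coordinates has few exceptional indices.* Define a pseudometric on $E$ by

$$d(e)=\mathbb E_X|\psi_e(I\cup X)|+\eta\sum_{e'}|\psi_e(S_{e'})|. \tag{5.7}$$

Put $\Delta_i=V_{I\cup\{i\}}-V_I$. Call $i\in W$ *exceptional* for $e=\{k,k'\}$ if

$$|\Delta_i(k)-\Delta_i(k')|>6\varepsilon\,d(e).$$

A pair with $\mu_e=0$ has no exceptional index. For any other pair, condition on $I$ and apply Lemma 5.2 on $U=[n]\setminus I$ to the two functions

$$F^\pm(Y)=1+\frac{\max\{\pm\psi_e(I\cup Y),0\}}{\eta\mu_e}.$$

Their values lie in $[1,\exp M]$. Also $|U|\ge n/2$, so (5.4) implies (5.1). If $i$ satisfies (5.2) for both functions, then

$$\begin{aligned}
|\Delta_i(k)-\Delta_i(k')|&\le3\varepsilon\eta\mu_e\big(F^+_\emptyset+F^-_\emptyset\big)\\
&=3\varepsilon\big(2\eta\mu_e+\mathbb E_X|\psi_e(I\cup X)|\big)\le6\varepsilon\,d(e).
\end{aligned}$$

Thus, except with probability $N^22^{-r}\le1/(16\rho)$, every pair has at most $4r$ exceptional indices. Fix an outcome with this property. We show that $\delta\ge3/4$.

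*Step 3: From pairs to single coordinates.* Apply Lemma 5.1 to $d$. Let $E_i$ consist of those $k\in E$ such that $i$ is not exceptional for any pair $\{k,z\}$ with $z\in H(k)\setminus\{k\}$. Each $k$ lies outside $E_i$ for at most $4r\ell$ indices $i$.

By Lemma 5.1, the restriction of $\Delta_i$ to $E_i$ is Lipschitz for $d$ with constant $\sigma=24\ell\varepsilon$. Extend it to a $\sigma$-Lipschitz function on $E$ by

$$y_i(k)=\min_{k'\in E_i}\big(\Delta_i(k')+\sigma d(k,k')\big),$$

taking $y_i=0$ if $E_i$ is empty.

Write $g=g_{u_W}$. The weighted vectors used in (5.7) are the $v_{I\cup X}$, multiplied by their probabilities, and the $\eta v_{S_{e'}}$. Their sum is $V_I$. Since $I\cup X$ is disjoint from $W$, (5.3) and (5.5) show that their slacks under $g$ sum to at most $3\rho$. In particular $g(V_I)\le3\rho$.

Apply (3.7) to $-y_i$ and $\sigma$ times these weighted vectors, using the direction set of Theorem 2.1(a). With $\theta=K\sigma=1/(50\rho)$, we get

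$$g(\theta V_I-y_i)\le6\theta\rho=0.12.$$

Hence the vectors $\tilde V_i=V_{I\cup\{i\}}+\theta V_I-y_i$ satisfy

$$g(\tilde V_i)\le g(V_{I\cup\{i\}})+0.12,\qquad\tilde V_i=(1+\theta)V_I\ \text{ on }E_i. \tag{5.8}$$

*Step 4: Uncrossing.* Pass the vectors $\tilde V_i$ $(i\in W)$ through a sorting network. Each comparison replaces two vectors by their coordinatewise minimum and maximum. By (2.2), the sum of their slacks does not increase.

At each coordinate $k$, all but at most $4r\ell$ of the original vectors have the value $(1+\theta)V_I(k)$. After sorting, all vectors except the first and last $\lfloor4r\ell\rfloor$ therefore equal $(1+\theta)V_I$. The remaining vectors have nonnegative slack. Since $|W|\ge T$,

$$\frac1{|W|}\sum_{i\in W}g(\tilde V_i)\ge\Big(1-\frac{8r\ell}T\Big)g(V_I)\ge g(V_I)-0.12. \tag{5.9}$$

By (5.3), $\langle\Delta_i,u_W\rangle=1$, and so

$$g(V_{I\cup\{i\}})-g(V_I)=h(V_{I\cup\{i\}})-h(V_I)-1.$$

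Together with (5.8) and (5.9), this gives $\delta\ge0.76$.

The excluded outcomes have probability at most $1/(16\rho)$, and on them $\delta\ge-2\rho$. Therefore

$$\mathbb E\delta\ge\frac34\cdot\frac{15}{16}-\frac18>\frac12,$$

contrary to (5.6). Q.E.D.

## 6. Consequences for the Flow Model of Edmonds and Giles

We finally verify that (1.2) covers the flow models and their combinations. Consider a feasible system consisting of

- constraints $x_j\in B(f_j)$, where each $f_j$ is any real submodular function on a crossing family over a set $E_j$;
- $m_1$ further real variables;
- $m_2$ arbitrary linear inequalities, and any number of linear equations, in all the variables.

Call this a *submodular program* of size

$$N=\sum_j|E_j|+2m_1+2m_2.$$

Introduce a slack variable for each linear inequality. Both a free variable and a nonnegative variable can be realized as a coordinate of a base polyhedron on two elements. By Theorem 2.1, each $B(f_j)$ is a base polyhedron on a distributive lattice. A product of such polyhedra is again one, by taking the direct sum of their functions. Thus every affine image of the feasible set has a submodular formulation of size $N$. By Theorem 2.1(a), it also has a formulation with $N^2$ directions.

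An Edmonds–Giles flow on a digraph $(V,A)$ has $|A|$ variables and at most $2|A|$ capacity inequalities. Its boundary lies in a polyhedron (1.1) on $V$ [8, Section 6]. It is therefore a submodular program of size at most $|V|+6|A|$. A polymatroid constraint on $x$ can be written as $0\le x\le x'$ with $x'$ a base. Independent flows and intersections of any number of polymatroids are consequently included as well.

Theorems 4.2 and 5.3 now give the following.

**Theorem 6.1.** Let $n,N\ge2$, and let $R$ be an affine image of the feasible set of a submodular program of size $N$.

(a) If $R$ approximates $\mathrm{CUT}_n$ or $\mathrm{ELL}_n$ within factor $\rho$, then $\ln(nN)\ge c\,(\sqrt n/\rho)^{1/4}$.

(b) If $R\supseteq\mathrm{COR}_n$ has clique ratio at most $\rho$, then $\ln(nN)\ge c\,(n/\rho^5)^{2/31}$.

In particular, for fixed $0<\varepsilon\le1/2$, approximating the elliptope within factor $n^{1/2-\varepsilon}$ requires submodular programs of size $\exp(\Omega(n^{\varepsilon/4}))$, although one $n\times n$ semidefinite constraint describes it exactly.
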